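\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dm}{\bar d}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{\bf Smoothed Conditioning of Forster Transforms\\ and Tensor Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many procedures in learning and covariance estimation rescale the data until they are balanced, and the cost of the fast algorithms for this task is governed by the size of the scaling. In this paper, we bound that size for arbitrary data perturbed by noise of level $\sigma$. For $n>d$ points in $\R^d$, we prove that the Forster transform has condition number $\mathrm{poly}(n)/\sigma$ with high probability, and that the power of $\sigma$ is sharp. The same holds for its aspect ratio, for which the best previous bound was $\sigma^{-O(d)}$. This removes a factor $d$ from the smoothed running time of the Newton method of Jambulapati, Li and Tian. We then consider tensor scaling, or equivalently maximum likelihood in the tensor normal model, where worst-case scalings are doubly exponentially ill conditioned. For every fixed order, we show that high-precision solutions can be found in smoothed polynomial time once the sample size is a constant multiple of what existence requires. For a single large $d\times d\times d$ tensor, the condition number is polynomial and the flip-flop algorithm suffices.
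\end{abstract}

\section{Introduction}

Data are often easier to analyze after a linear change of coordinates that spreads them evenly over all directions. Consider points $x_1,\dots,x_n\in\R^d$. A \emph{Forster transform} is an invertible matrix $R$ such that
\[
\frac dn\sum_{i=1}^n\frac{(Rx_i)(Rx_i)^T}{\|Rx_i\|^2}=I .
\]
It preserves labels given by a homogeneous halfspace, and it guarantees that every such halfspace has a large margin on a noticeable fraction of the points. The matrix $(R^TR)^{-1}$ is the M-estimator of scatter of \cite{tyler}. When each observation is a tensor, one looks instead for one matrix per mode that whitens all modes simultaneously. This is \emph{tensor scaling}, and its solution is the maximum likelihood estimator (MLE) of a Kronecker product covariance \citep{akrs}.

The study of Forster transforms goes back to \cite{barthe} and \cite{forster}. They have since been used for robust subspace recovery \citep{hm}, active learning \citep{hklm}, learning halfspaces with noise \citep{dkt,dtk} and computing centerpoints \citep{che}. Strongly polynomial algorithms are available, with large exponents \citep{dtk,dr}. Faster algorithms minimize a convex function of the logarithms of the weights $w_i=d/(n\|Rx_i\|^2)$. Their cost grows with the distance to the minimizer, which is $\log\kappa$ for the \emph{aspect ratio} $\kappa=(\max_iw_i/\min_iw_i)^{1/2}$.

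No bound on $\kappa$ in terms of $n$ and $d$ alone is possible. \cite{hm} bounded it through the smallest $d\times d$ minor of the data, and \cite{aks} obtained a bound exponential in $d$ under a quantitative nondegeneracy condition. Samples from an elliptical distribution behave far better \citep{fm}, but that assumption excludes clusters and low-dimensional structure, which are the reasons for using the transform in learning. Smoothed analysis \citep{st} allows such structure: an adversary chooses the data, and each entry then receives independent noise of level $\sigma$. Random perturbations of nearly balanced frames were used earlier by \cite{kllr}.

Recently, \cite{jlt} gave a Newton method that runs in time about $nd^{\omega-1}\log\kappa$, where $\omega$ is the matrix multiplication exponent. For polynomial $\kappa$, this is almost the cost of checking a solution. They also proved the best smoothed bound that we know,
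\[
\log\kappa=O\big(d\log(1/\sigma)\big),
\]
for Gaussian noise, polynomially small $\sigma$, and $n/d$ bounded away from $1$. Their smoothed running time is therefore larger by a factor $d$. This leaves open whether perturbed data are in fact well conditioned.

The situation is worse for tensors of order at least three. Alternating minimization reaches accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$ \citep{bgoww}. Dependence on $\log(1/\varepsilon)$ is attained in polynomial time for order two \citep{aglow}, but the corresponding bounds for higher orders are exponential in the dimension \citep{bfgoww}. \cite{fr} explained why: there are $d\times d\times d$ tensors whose high-precision scalings all lie at distance $2^{\Omega(d)}$ from the identity. For samples drawn from the tensor normal model itself, sharp estimates are known \citep{forw,hc}. We know of no polynomial bound on this distance for perturbations of an arbitrary tensor.

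In this paper, we resolve both conditioning questions in the smoothed model. There are two main results.
\begin{itemize}
\item For all $n>d$, the aspect ratio and the condition number of the Forster transform are at most $\mathrm{poly}(n)/\sigma$ with high probability, and the power of $\sigma$ cannot be improved. The result covers nonuniform marginals and non-Gaussian noise. The smoothed cost of a Forster transform falls from about $nd^{\omega}$ to about $nd^{\omega-1}$.
\item For tensors of any fixed order, once the sample size is a constant multiple of what existence requires, the MLE lies within distance $\mathrm{poly}(\text{input size})\cdot\log(2/\sigma)$ of the identity with high probability. A Newton method then computes it in time polynomial in the input size, $\log(1/\sigma)$ and $\log(1/\varepsilon)$. For cubical tensors of order at least three the distance is logarithmic.
\end{itemize}
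The difficulty in both cases is that the scaling depends on the noise and might align itself with directions in which the noise is small. For Forster transforms, we exclude this by showing that an associated determinantal measure barely changes when one point receives a tiny Cauchy perturbation. For tensors, we chain together nested level sets of the spectra of the factors.

Section \ref{sec:setup} defines the two problems and the noise model. Section \ref{sec:main} states the main theorems, and Section \ref{sec:examples} specializes them. Section \ref{sec:structure} isolates a deterministic property of tensors that drives the second result. Section \ref{sec:discussion} lists what remains open. The longer proofs are collected in the appendices.

\subsection{Notation}
Let $[m]=\{1,\dots,m\}$. The Euclidean norm of a vector or an array is $\|\cdot\|$. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_\op$ are the Frobenius and operator norms, and $\cond(R)=\|R\|_\op\|R^{-1}\|_\op$. Total variation distance is $\TV$, normalized to lie in $[0,1]$. For a set $B$, we abbreviate $(B\setminus\{j\})\cup\{i\}$ to $B-j+i$. The letter $C$ denotes an absolute constant whose value may change between occurrences. Algorithms operate in exact real arithmetic.

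\section{Problem setup}\label{sec:setup}

\subsection{Perturbed data}

\begin{definition}
Let $0<\sigma\le1$. A random real array is \emph{$\sigma$-smooth} if the three assumptions below hold.
\end{definition}
\begin{assumption}\label{A1}
The entries are independent.
\end{assumption}
\begin{assumption}\label{A2}
Every entry $Z$ satisfies $\TV(Z,Z+v)\le|v|/\sigma$ for all $v\in\R$.
\end{assumption}
\begin{assumption}\label{A3}
Every entry $Z$ satisfies $\E Z^2\le2$.
\end{assumption}

The standard example is $A+\sigma G$, where $A$ is any array with entries in $[-1,1]$ and $G$ is standard Gaussian. Uniform noise on $[-\sigma/2,\sigma/2]$ also qualifies. Applying Assumption \ref{A2} to half-lines shows that every entry has a density bounded by $1/\sigma$. Assumption \ref{A3} only fixes the scale.

\subsection{Forster transforms}

Let $n>d\ge2$, and let $X\in\R^{n\times d}$ have rows $x_1,\dots,x_n$. Fix \emph{marginals} $c\in(0,1)^n$ with $\sum_ic_i=d$, and put
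\[
\gamma=1-\max_ic_i,\qquad c_{\min}=\min_ic_i .
\]
For the uniform marginals $c_i=d/n$, both numbers are at least $1/n$. An invertible $R$ is a Forster transform with marginals $c$ if
\begin{equation}\label{eq:forster}
\sum_{i=1}^nc_i\frac{(Rx_i)(Rx_i)^T}{\|Rx_i\|^2}=I.
\end{equation}
It is $\varepsilon$-approximate if the left side lies between $e^{-\varepsilon}I$ and $e^\varepsilon I$. Given a solution of \eqref{eq:forster}, define
\[
w_i=\frac{c_i}{\|Rx_i\|^2},\qquad M=\sum_iw_ix_ix_i^T=(R^TR)^{-1},\qquad \kappa=\Big(\frac{\max_iw_i}{\min_iw_i}\Big)^{1/2}.
\]
For a $d$-subset $B\subset[n]$, let $X_B$ be the submatrix with rows in $B$. We say that $X$ is in \emph{general position} if every $X_B$ is invertible. A $\sigma$-smooth matrix is in general position almost surely. The next lemma is known \citep{barthe,sv}, and we recall its proof.

\begin{lemma}\label{lem:exist}
If $X$ is in general position, a Forster transform exists, and $w$ is unique up to a common factor. The probability measure on $d$-subsets
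\begin{equation}\label{eq:mu}
\mu_X(B)=\frac{\det(X_B)^2\prod_{j\in B}w_j}{\det M}
\end{equation}
depends continuously on $X$ and satisfies $\mu_X(i\in B)=c_i$ for every $i$.
\end{lemma}
\begin{proof}
By the Cauchy--Binet formula,
\[
\log\det\Big(\sum_ie^{t_i}x_ix_i^T\Big)-\langle c,t\rangle=\log\sum_B\det(X_B)^2e^{\langle\mathbf 1_B-c,t\rangle}.
\]
All coefficients are positive, and $c$ is in the relative interior of the convex hull of the vectors $\mathbf 1_B$. Hence the function is strictly convex and coercive modulo constant vectors, and its minimizer depends continuously on $X$. Stationarity of the left side at $t=\log w$ means that $w_ix_i^TM^{-1}x_i=c_i$ for all $i$. These equations hold for the weights of any solution of \eqref{eq:forster}, and conversely they make $M^{-1/2}$ a solution. Stationarity of the right side means that $\mu_X(i\in B)=c_i$.
\end{proof}

\subsection{Tensor scaling}\label{sec:tensor}

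Let $p\ge2$ and $d_1,\dots,d_p\ge2$. The data $X=(X_1,\dots,X_N)$ now consist of $N$ tensors in $\R^{d_1}\otimes\dots\otimes\R^{d_p}$. Put
\[
D=\prod_ld_l,\qquad \dm=\max_ld_l,\qquad \xi=\frac{ND}{\dm^2}.
\]
The task is to minimize
\[
f(\Theta)=\log\sum_{i=1}^N\big\langle X_i,(\Theta_1\otimes\dots\otimes\Theta_p)X_i\big\rangle
\]
over tuples $\Theta$ of positive definite matrices of determinant one. If $\widehat\Theta$ is a minimizer, then $NDe^{-f(\widehat\Theta)}\bigotimes_l\widehat\Theta_l$ is an MLE of the precision matrix in the centered tensor normal model. We do not assume that the data follow that model. If $\xi<1$, the flattening of $X$ along its largest mode has rank less than $\dm$, and no minimizer exists.

Let $Y=e^{-f(\Theta)/2}(\bigotimes_l\Theta_l^{1/2})X$ be the scaled data, which have norm one. Let $\rho_l$ be the $d_l\times d_l$ Gram matrix of the flattening of $Y$ along mode $l$. For a tuple $H$ of traceless symmetric matrices, write
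\[
\Theta\cdot H=\big(\Theta_l^{1/2}e^{H_l}\Theta_l^{1/2}\big)_{l\in[p]},\qquad \|H\|^2=\sum_l\|H_l\|_F^2,\qquad |H|=\sum_l\|H_l\|_\op .
\]
Any $\Theta'$ equals $\Theta\cdot H$ for a unique $H$, and we set $\dist(\Theta,\Theta')=|H|$. This is the sum of the Thompson distances between the factors. The gradient of $H\mapsto f(\Theta\cdot H)$ at $H=0$ is $\nabla f=(\rho_l-I/d_l)_{l\in[p]}$, and we denote the Hessian there by $\nabla^2f$.

We analyze two standard algorithms, both started at the identity.
\begin{itemize}
\item The \emph{flip-flop algorithm} \citep{dut,bgoww} selects a mode $l$ maximizing $\|\rho_l-I/d_l\|_F$ and minimizes $f$ over $\Theta_l$. The new factor is proportional to $\Theta_l^{1/2}\rho_l^{-1}\Theta_l^{1/2}$.
\item The \emph{trust-region Newton method} \citep{cmtv,aglow,bfgoww} moves to $\Theta\cdot H$, where $H$ minimizes the convex quadratic
\begin{equation}\label{eq:q}
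q(H)=\langle\nabla f,H\rangle+\frac e2\nabla^2f[H,H]\qquad\text{subject to}\quad\|H\|\le\frac1{2\sqrt p}.
\end{equation}
\end{itemize}
An iteration of either method consists of linear algebra of size polynomial in $ND$. We count eigendecompositions and the subproblem \eqref{eq:q} as polynomial-time operations.

\section{Main results}\label{sec:main}

\subsection{Conditioning of Forster transforms}

If $R$ were independent of $x_i$, the noise would keep $\|Rx_i\|$ from being much smaller than $\sigma\|R\|_F$. The first theorem says that the dependence costs only a factor that is free of $\sigma$.

\begin{thm}[Forster transforms]\label{thm:forster}
Let $X\in\R^{n\times d}$ satisfy Assumptions \ref{A1} and \ref{A2}. For $\delta\in(0,1)$, put $\Lambda=Cn^9\gamma^{-10}\delta^{-5}$. With probability at least $1-\delta$, every Forster transform $R$ with marginals $c$ satisfies
\begin{equation}\label{eq:floor}
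\min_{i\in[n]}\|Rx_i\|\ge\frac{\sigma}{\Lambda}\|R\|_F .
\end{equation}
On this event,
\begin{equation}\label{eq:cond}
\cond(R)\le\frac{\Lambda\|X\|_\op}{\sigma},\qquad \kappa\le\frac{\Lambda\|X\|_\op}{\sigma\sqrt{c_{\min}}}.
\end{equation}
\end{thm}
\begin{proof}
The proof is given in Appendix \ref{app:forster}.
\end{proof}

Under Assumption \ref{A3}, Markov's inequality gives $\|X\|_\op^2\le4nd/\delta$ outside an event of probability $\delta/2$. Theorem \ref{thm:forster} with $\delta/2$ in place of $\delta$ then yields a simpler statement.

\begin{cor}\label{cor:uniform}
For a $\sigma$-smooth matrix and uniform marginals, with probability at least $1-\delta$,
\[
\max\{\log\kappa,\ \log\cond(R)\}\le\log\frac1\sigma+C\log\frac n\delta .
\]
\end{cor}

The coefficient of $\log(1/\sigma)$ is optimal for every $n$ and $d$.

\begin{prop}[lower bound]\label{prop:lower}
Let $\sigma\le1/(3n)$ and $X=A+\sigma G$, where $G$ is standard Gaussian, the first $n-1$ rows of $A$ equal $e_1$, and the last row equals $e_2$. For uniform marginals, with probability at least $1/2$, both $\kappa$ and $\cond(R)$ are at least $1/(3n^{3/2}\sigma)$.
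\end{prop}
\begin{proof}
With probability at least $1/2$, we have $\|\sigma G\|_F\le u:=\sqrt2\,n\sigma\le1/2$. Let $w_*=\max_{i<n}w_i$. By the Cauchy--Schwarz inequality,
\[
w_nx_{n2}^2\le w_n(x_n^TM^{-1}x_n)M_{22}=\frac dnM_{22}.
\]
Also $M_{22}\le w_nx_{n2}^2+w_*u^2$, so $M_{22}\le nw_*u^2$. Since $M_{11}\ge w_*/4$ and $M_{22}\ge w_n/4$, both $\cond(M)=\cond(R)^2$ and $w_*/w_n$ are at least $1/(4nu^2)=1/(8n^3\sigma^2)$.
\end{proof}

\begin{remark}
Ordinary whitening by $(X^TX)^{-1/2}$ has smoothed condition number $\mathrm{poly}(n)/\sigma$ \citep{sst}. By Corollary \ref{cor:uniform}, the Forster transform obeys a bound of the same form. Unlike Theorem 3 of \cite{jlt}, the corollary includes the case $n=d+1$, and Theorem \ref{thm:forster} allows marginals polynomially close to $1$.
\end{remark}

\subsection{Conditioning of tensor scaling}

The bound for tensors depends on how far the sample size is above the existence requirement $\xi\ge1$. Define
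\begin{equation}\label{eq:KS}
K=\Big\lceil\frac{2\log\dm}{\log\xi}\Big\rceil,\qquad S=\sum_{j=0}^{2K}(p-1)^j .
\end{equation}

\begin{thm}[tensor scaling]\label{thm:tensor}
Let $X$ be $\sigma$-smooth, let $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:sample}
\xi\ge(16p)^{p+1}.
\end{equation}
Put $\Delta=CS\log(ND/(\sigma\delta))$. With probability at least $1-\delta$, the following hold for all $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] The function $f$ has a unique minimizer $\widehat\Theta$, and $\log\cond(\widehat\Theta_l)\le\Delta$ for every $l$.
\item[(ii)] The Newton method reaches $\dist(\Theta,\widehat\Theta)\le\varepsilon$ within $Cp^4\dm^3\Delta^2(p\Delta+\log(1/\varepsilon))$ iterations.
\item[(iii)] The flip-flop algorithm reaches $\dist(\Theta,\widehat\Theta)\le\varepsilon$ within $e^{Cp\Delta}\log(2/\varepsilon)$ iterations.
\end{enumerate}
\end{thm}
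\begin{proof}
Combine Theorem \ref{thm:det} and Proposition \ref{prop:spread} in Section \ref{sec:structure}.
\end{proof}

\begin{cor}[smoothed polynomial time]\label{cor:poly}
Under \eqref{eq:sample}, $S\le2p^2\dm$. Hence, on $\sigma$-smooth data and with probability at least $1-\delta$, the Newton method computes $\widehat\Theta$ to accuracy $\varepsilon$ in time polynomial in $ND$, $\log(1/\sigma)$, $\log(1/\delta)$ and $\log(1/\varepsilon)$.
\end{cor}
\begin{proof}
For $p=2$, $S=2K+1\le3+\log\dm$. For $p\ge3$, we have $\log\xi\ge4\log p$, so $S\le2p^{2K}\le2p^2\dm^{\,4\log p/\log\xi}\le2p^2\dm$. Finally, $p$ and $\dm$ are at most $D$.
\end{proof}

\begin{remark}
The noise in Corollary \ref{cor:poly} may be exponentially small, and an algorithm may add it itself. Thus, for \emph{every} input of a format satisfying \eqref{eq:sample}, one can compute in randomized polynomial time a high-precision scaling of an input exponentially close to it. This is consistent with the lower bound of \cite{fr}, which concerns the unperturbed input.
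\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Computing a Forster transform}

Theorem 1 of \cite{jlt} states the following. If the function in the proof of Lemma \ref{lem:exist} has a minimizer with $\|t\|_\infty\le\ell$, where we take $\ell\ge1$, then an $\varepsilon$-approximate Forster transform can be computed with probability at least $1-\delta$ in time
\begin{equation}\label{eq:jlt}
O\Big(nd^{\omega-1}\ell\,\Big(\frac{n\ell}{\delta\varepsilon c_{\min}}\Big)^{o(1)}\Big).
\end{equation}
After centering $t=\log w$, any $\ell\ge\log\kappa$ is admissible. Theorem \ref{thm:forster} therefore gives the next result.

\begin{cor}[almost matrix multiplication time]
On $\sigma$-smooth data, an $\varepsilon$-approximate Forster transform can be computed with probability at least $1-2\delta$ in time \eqref{eq:jlt} with $\ell=C\log(n/(\sigma\delta\gamma c_{\min}))$. For uniform marginals and $\sigma,\delta,\varepsilon\ge n^{-O(1)}$, the time is $n^{1+o(1)}d^{\omega-1}$.
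\end{cor}

The bound obtained by \cite{jlt} in this regime is $n^{1+o(1)}d^{\omega}$.

\subsection{Data with a margin}

A worst-case sample need not have a Forster transform at all. If it is separated with a margin, a perturbation that preserves the labels produces a well-conditioned one.

\begin{cor}[halfspaces]
Let $a_1,\dots,a_n,v\in\R^d$ be unit vectors with $|\langle v,a_i\rangle|\ge m>0$ for all $i$. Obtain $x_i$ from $a_i$ by adding independent uniform noise on $[-\sigma/2,\sigma/2]$ to each coordinate, where $\sigma=m/\sqrt d$. With probability at least $1-\delta$, the Forster transform with uniform marginals has $\cond(R)\le(n/\delta)^C/m$. The points $Rx_i/\|Rx_i\|$, with labels $\operatorname{sign}\langle v,a_i\rangle$, are then separated with margin at least $m^2(\delta/n)^C$.
\end{cor}
\begin{proof}
Each point moves by at most $m/2$, so $\|x_i\|\le3/2$, the signs are unchanged, and $|\langle v,x_i\rangle|\ge m/2$. Apply Corollary \ref{cor:uniform}. The normal vector $R^{-T}v$ gives margin at least $m/(3\cond(R))$.
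\end{proof}

\subsection{Kronecker covariance estimation}

If $\xi\ge\dm^{\,b}$ for a fixed $b>0$, then $K\le\lceil2/b\rceil$, and $S$ depends only on $p$ and $b$. Cubical formats of order $p\ge3$ have $\xi=Nd^{p-2}\ge d$, so Theorem \ref{thm:tensor} applies with $K\le2$.

\begin{cor}[cubical tensors]
Fix $p\ge3$, and let $d_1=\dots=d_p=d$ be sufficiently large. For any $N\ge1$ and any $\sigma$-smooth data, with probability at least $1-\delta$, every factor of the MLE has condition number at most $(Nd/(\sigma\delta))^{C_p}$, where $C_p$ depends only on $p$. The flip-flop algorithm reaches accuracy $\varepsilon$ within $(Nd/(\sigma\delta))^{C_p}\log(2/\varepsilon)$ iterations.
\end{cor}

For the matrix normal model $S=2K+1$, which gives a quasi-polynomial condition number throughout the range \eqref{eq:sample}.

\begin{cor}[matrix normal model]
Let $p=2$, $d_1\ge d_2$ and $N\ge2^{15}d_1/d_2$. For $\sigma$-smooth data, with probability at least $1-\delta$, both factors satisfy $\log\cond(\widehat\Theta_l)\le C\log(d_1)\log(Nd_1/(\sigma\delta))$.
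\end{cor}

\section{Subtensor structure}\label{sec:structure}

Randomness enters Theorem \ref{thm:tensor} through a single property of the data: no sufficiently large subtensor is close to zero, in any choice of bases. A tuple of subspaces of dimensions $a_1,\dots,a_p$ has $\sum_la_l(d_l-a_l)$ degrees of freedom, and the corresponding subtensor has $N\prod_la_l$ entries. We consider the subtensors for which the second number is at least twice the first.

\begin{definition}[spread data]
An index $a\in\prod_l[d_l]$ is \emph{large} if
\[
N\prod_la_l\ge2\sum_la_l(d_l-a_l).
\]
For $\eta\in(0,1]$, nonzero data $X$ are \emph{$\eta$-spread} if $\|(P_1\otimes\dots\otimes P_p)X\|\ge\eta\|X\|$ for all orthogonal projections $P_l$ whose ranks form a large index.
\end{definition}

\begin{thm}[deterministic bound]\label{thm:det}
If \eqref{eq:sample} holds and $X$ is $\eta$-spread, then statements (i)--(iii) of Theorem \ref{thm:tensor} hold with $\Delta=2S\log(4\dm/\eta^2)$.
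\end{thm}
\begin{proof}
The proof is given in Appendix \ref{app:det}.
\end{proof}

To prove Theorem \ref{thm:det}, we connect the largest and smallest eigenvalues of each factor to the bulk of its spectrum through nested level sets of geometrically changing size. \cite{hxc} used a chaining of this kind, on sets of vertices, to bound the entrywise error of the MLE in pairwise comparison models. Here the level sets are spectral subspaces, and each link passes between the top of one spectrum and the bottom of the others.

\begin{prop}\label{prop:spread}
With probability at least $1-\delta$, $\sigma$-smooth data are $\eta$-spread with $\eta=\sigma^2\delta^3/(768ND^6)$.
\end{prop}
\begin{proof}
The proof is given in Appendix \ref{app:spread}.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that a small random perturbation makes the Forster transform polynomially conditioned, with the optimal power of the noise level. It also brings high-precision tensor scaling into polynomial time. We have not optimized the powers of $n$, $\gamma$ and $\delta$ in Theorem \ref{thm:forster}, nor the constant in \eqref{eq:sample}, which is far too large for practical dimensions. We have also not analyzed rounding errors.

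For tensors, the condition number is proved to be polynomial only when $\xi\ge\dm^{\,b}$ for some fixed $b>0$. When $\xi$ is bounded, our estimate of its logarithm is polynomial for $p\ge3$ and polylogarithmic for $p=2$. This suffices for the Newton method but does not give a polynomial bound for the flip-flop algorithm. We do not know whether the factor $S$ can be removed.

Finally, our results concern the perturbed data. They do not settle the worst-case complexity of high-precision tensor scaling.

\appendix
\section*{Appendices}

Appendix \ref{app:forster} treats Forster transforms. Appendices \ref{app:det} and \ref{app:spread} treat tensors and can be read independently of it.

\section{Proof of Theorem \ref{thm:forster}}\label{app:forster}

Fix $i\in[n]$. For a set $A\subset[n]\setminus\{i\}$ of size $d-1$, let $\nu_A$ be a unit normal to the span of $\{x_j:j\in A\}$. It does not depend on $x_i$, and for $j\notin A$,
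\begin{equation}\label{eq:det}
|\det X_{A+j}|=\operatorname{vol}(A)\,|\langle\nu_A,x_j\rangle|,
\end{equation}
where $\operatorname{vol}(A)$ is the $(d-1)$-dimensional volume spanned by the rows in $A$. For a $d$-subset $B\not\ni i$, put
\[
r_X(B)=\min_{j\in B}|\langle\nu_{B-j},x_i\rangle| .
\]
We first reduce \eqref{eq:floor} to a lower bound on $r_X(B)$ for a typical $B\sim\mu_X$. We then decouple $\mu_X$ from $x_i$.

\subsection{An exchange inequality}

\begin{lemma}\label{lem:exchange}
If $X$ is in general position, then
\[
\|Rx_i\|^2\ge\frac{\|R\|_F^2}{n-d}\sum_{B\not\ni i}\mu_X(B)\,r_X(B)^2 .
\]
\end{lemma}
\begin{proof}
Let $B\not\ni i$ and $M_B=\sum_{j\in B}w_jx_jx_j^T\preceq M$. Consider the square matrix with rows $\sqrt{w_j}\,x_j$, $j\in B$. The columns of its inverse are the vectors $\nu_{B-j}/(\sqrt{w_j}\langle\nu_{B-j},x_j\rangle)$. This gives the negative second moment identity \citep{tv}:
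\[
\sum_{j\in B}\frac1{w_j\langle\nu_{B-j},x_j\rangle^2}=\tr M_B^{-1}\ge\tr M^{-1}=\|R\|_F^2 .
\]
By \eqref{eq:mu} and \eqref{eq:det},
\[
\sum_{j\in B}\mu_X(B-j+i)=\mu_X(B)\sum_{j\in B}\frac{w_i\langle\nu_{B-j},x_i\rangle^2}{w_j\langle\nu_{B-j},x_j\rangle^2}\ge w_i\|R\|_F^2\,\mu_X(B)\,r_X(B)^2 .
\]
Sum over $B\not\ni i$. Every $d$-subset containing $i$ appears $n-d$ times on the left, so the left side sums to $(n-d)c_i$. Since $c_i/w_i=\|Rx_i\|^2$, the lemma follows.
\end{proof}

\subsection{Stability under a Cauchy perturbation}

We use a classical property of the Cauchy distribution.

\begin{lemma}\label{lem:cauchy}
Let $Z$ be standard Cauchy, $z\in\R$ and $h>0$. The random variable $\log\frac{z^2+h^2}{(z+hZ)^2}$ has mean zero and second moment at most $\pi^2$.
\end{lemma}
\begin{proof}
By scaling, assume that $z+\mathrm ih=e^{\mathrm i\theta}$ with $0<\theta<\pi$. The law of $W=z+hZ$ is the harmonic measure of the upper half-plane seen from $e^{\mathrm i\theta}$. The Poisson formula applies to the holomorphic functions $\log$ and $\log^2$, which grow only polylogarithmically at $0$ and $\infty$. Thus $\E\log W=\mathrm i\theta$ and $\E\log^2W=-\theta^2$, where $\arg W\in\{0,\pi\}$. The first identity gives $\E\log|W|=0$ and $\E(\arg W)^2=\pi\E\arg W=\pi\theta$. The real part of the second then gives $\E\log^2|W|=\pi\theta-\theta^2\le\pi^2/4$. The variable in the statement is $-2\log|W|$.
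\end{proof}

Let $\zeta=g/|g_0|$, where $(g,g_0)\in\R^d\times\R$ is standard Gaussian and independent of $X$. For every unit vector $\nu$, the variable $\langle\nu,\zeta\rangle$ is standard Cauchy. For $h>0$, let $X'$ be obtained from $X$ by replacing $x_i$ with $x_i'=x_i+h\zeta$. Both matrices are in general position almost surely. If $\psi_j$ is the density of $x_j$ and $k$ is the even density of $h\zeta$, then the law $\P$ of $(X,X')$ has density
\[
\psi_i(x_i)\,k(x_i'-x_i)\prod_{j\ne i}\psi_j(x_j).
\]
As in the Metropolis rule, define a measure $\Q$ by replacing $\psi_i(x_i)$ with $\min\{\psi_i(x_i),\psi_i(x_i')\}$. Then $\Q\le\P$, and $\Q$ is invariant under exchanging $X$ and $X'$. Let $\tau$ be the total mass of $\P-\Q$. By Assumptions \ref{A1} and \ref{A2} and the identity $\E|\zeta_1|^{1/2}=\sqrt2$,
\begin{equation}\label{eq:tau}
\tau=\int\TV(x_i,x_i+v)\,k(v)\,dv\le d\,\E\min\Big\{1,\frac{h|\zeta_1|}\sigma\Big\}\le2d\sqrt{h/\sigma}.
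\end{equation}

\begin{lemma}\label{lem:stable}
We have $\displaystyle\int\TV(\mu_X,\mu_{X'})^2\,d\Q\le\frac\pi2\sqrt\tau$.
\end{lemma}
\begin{proof}
By Pinsker's inequality in both directions,
\[
4\,\TV(\mu_X,\mu_{X'})^2\le J:=\sum_B\big(\mu_X(B)-\mu_{X'}(B)\big)\log\frac{\mu_X(B)}{\mu_{X'}(B)} .
\]
Insert \eqref{eq:mu} into the logarithm. The normalizing constants cancel because both measures have mass one. The weights cancel because both measures have marginals $c$, so they give the same expectation to any function of the form $\sum_{j\in B}t_j$. Only the determinants remain, and these agree unless $i\in B$. For $B\ni i$, write $z_B=\langle\nu_{B-i},x_i\rangle$ and $z_B'=\langle\nu_{B-i},x_i'\rangle$. By \eqref{eq:det},
\[
J=\sum_{B\ni i}\mu_X(B)\log\frac{z_B^2}{z_B'^2}+\sum_{B\ni i}\mu_{X'}(B)\log\frac{z_B'^2}{z_B^2}\le T(X,X')+T(X',X),
\]
where
\[
T(X,X')=\sum_{B\ni i}\mu_X(B)\log\frac{z_B^2+h^2}{z_B'^2}.
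\]
Under $\P$ and conditionally on $X$, the coefficients $\mu_X(B)$ are fixed and sum to at most one, and each $(z_B'-z_B)/h$ is standard Cauchy. Lemma \ref{lem:cauchy} and Minkowski's inequality give $\int T\,d\P=0$ and $\int T^2\,d\P\le\pi^2$. By the symmetry of $\Q$ and the Cauchy--Schwarz inequality,
\[
\int J\,d\Q\le2\int T\,d\Q=-2\int T\,d(\P-\Q)\le2\pi\sqrt\tau .\qedhere
\]
\end{proof}

\subsection{Completion of the proof}

For $s>0$, call a matrix $X$ \emph{bad} if $\mu_X\{B:i\notin B,\ r_X(B)\ge s\}<\gamma/2$. Consider the events
\[
\mathcal E_1=\Big\{\TV(\mu_X,\mu_{X'})>\frac\gamma4\Big\},\qquad
\mathcal E_2=\Big\{\mu_X\{B:i\notin B,\ r_{X'}(B)<s\}>\frac\gamma4\Big\}.
\]
Since $\mu_X(i\notin B)=1-c_i\ge\gamma$, the matrix $X'$ can be bad only on $\mathcal E_1\cup\mathcal E_2$. Lemma \ref{lem:stable} and Markov's inequality give $\Q(\mathcal E_1)\le8\pi\sqrt\tau/\gamma^2$. Given $X$, each $\langle\nu_{B-j},x_i'\rangle$ has density at most $1/(\pi h)$. Hence $\P(r_{X'}(B)<s\mid X)\le ds/h$ for every $B\not\ni i$, and $\Q(\mathcal E_2)\le\P(\mathcal E_2)\le4ds/(\gamma h)$. Using the symmetry of $\Q$ once more, and $\tau\le\sqrt\tau/\gamma^2$, we obtain
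\begin{equation}\label{eq:bad}
\P(X\text{ is bad})\le\tau+\Q(X\text{ is bad})=\tau+\Q(X'\text{ is bad})\le\frac{27\sqrt\tau}{\gamma^2}+\frac{4ds}{\gamma h}.
\end{equation}
Choose
\[
h=\frac{\sigma}{4d^2}\Big(\frac{\gamma^2\delta}{54n}\Big)^4,\qquad s=\frac{\gamma\delta h}{8dn}.
\]
By \eqref{eq:tau}, each term on the right of \eqref{eq:bad} is at most $\delta/(2n)$. If $X$ is not bad, Lemma \ref{lem:exchange} gives
\[
\frac{\|Rx_i\|}{\|R\|_F}\ge s\sqrt{\frac\gamma{2n}}\ge\frac{\sigma\gamma^{10}\delta^5}{Cn^9}.
\]
A union bound over $i$ proves \eqref{eq:floor}.

On that event, $w_i\le\Lambda^2/(\sigma^2\|R\|_\op^2)$ for all $i$. The bounds in \eqref{eq:cond} follow from
\[
\|R^{-1}\|_\op^2=\|M\|_\op\le\|X\|_\op^2\max_iw_i
\qquad\text{and}\qquad
\min_iw_i\ge\frac{c_{\min}}{\|R\|_\op^2\|X\|_\op^2}.
\]
This proves Theorem \ref{thm:forster}.\qed

\section{Proof of Theorem \ref{thm:det}}\label{app:det}

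Rescaling $X$ only adds a constant to $f$, so assume that $\|X\|=1$. Put $L=\log(4\dm/\eta^2)$, so that $\Delta=2SL\ge1$.

\subsection{The chaining argument}

We bound all approximately balanced scalings at once. Call $\Theta$ \emph{almost balanced} if each $\Theta_l$ has an orthonormal eigenbasis, ordered by decreasing eigenvalue, in which
\begin{equation}\label{eq:balanced}
\sum_{j\le r}(\rho_l)_{jj}\le\frac{2r}{d_l},\qquad\sum_{j>d_l-r}(\rho_l)_{jj}\ge\frac r{2d_l}\qquad\text{for all }r\in[d_l].
\end{equation}
This holds in particular when $\|\nabla f(\Theta)\|\le1/(2\dm)$.

\begin{lemma}\label{lem:chain}
If $\Theta$ is almost balanced, then $\log\cond(\Theta_l)\le\Delta$ for every $l$. In particular, $\|\log\Theta_l\|_\op\le\Delta$.
\end{lemma}
\begin{proof}
Work in the bases from \eqref{eq:balanced}. Let $\theta_l(1)\ge\dots\ge\theta_l(d_l)$ be the logarithms of the eigenvalues of $\Theta_l$. For an index $a\in\prod_l[d_l]$, put
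\[
\theta(a)=\sum_l\theta_l(a_l),\qquad m(a)=\sum_{i=1}^NX_i(a)^2,\qquad \pi(a)=m(a)e^{\theta(a)-f(\Theta)} .
\]
Both $m$ and $\pi$ are probability distributions, and the $l$th marginal of $\pi$ is the diagonal of $\rho_l$. Order indices coordinatewise, so that $\theta$ is nonincreasing. Call $b$ \emph{heavy} if $\pi\{b':b'\ge b\}\ge1/(4\dm)$.

If $a$ is large, then $m\{a':a'\le a\}\ge\eta^2$, and therefore $\eta^2e^{\theta(a)-f(\Theta)}\le1$. If $b$ is heavy, then $e^{\theta(b)-f(\Theta)}\ge1/(4\dm)$. Together,
\begin{equation}\label{eq:link}
\theta(a)-\theta(b)\le L\qquad\text{whenever $a$ is large and $b$ is heavy.}
\end{equation}

Let $\alpha_0=1/(16p)$, and define a reference index $o$ by $o_l=1+\lfloor\alpha_0d_l\rfloor$. It is large, because \eqref{eq:sample} gives
\[
N\prod_lo_l\ge\xi\dm^2\alpha_0^p\ge16p\dm^2\ge2\sum_lo_l(d_l-o_l).
\]
It is heavy, because \eqref{eq:balanced} gives $\pi\{b'\ge o\}\ge1-2p\alpha_0=7/8$. For $0<\alpha\le\alpha_0$, measure the upper and lower parts of the spectra against this reference:
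\begin{align*}
E(\alpha)&=\max_l\big\{\theta_l(1+\lfloor\alpha d_l\rfloor)-\theta_l(o_l)\big\},\\
F(\alpha)&=\max_l\big\{\theta_l(o_l)-\theta_l(d_l-\lfloor8p\alpha d_l\rfloor)\big\}.
\end{align*}
We claim that
\begin{equation}\label{eq:recursion}
F(\alpha)\le L+(p-1)E(\alpha),\qquad E(\alpha/\sqrt\xi)\le L+(p-1)F(\alpha).
\end{equation}
Fix a mode $k$, and write $\beta=8p\alpha\le1/2$.

For the first inequality, let $b_k=d_k-\lfloor\beta d_k\rfloor$ and $b_l=1+\lfloor\alpha d_l\rfloor$ for $l\ne k$. There are $r=1+\lfloor\beta d_k\rfloor\ge\beta d_k$ values in $[d_k]$ that are at least $b_k$. By \eqref{eq:balanced},
\[
\pi\{b'\ge b\}\ge\frac r{2d_k}-2(p-1)\alpha\ge\frac r{2d_k}-\frac\beta4\ge\frac r{4d_k}\ge\frac1{4\dm}.
\]
Thus $b$ is heavy, and \eqref{eq:link} for the pair $(o,b)$ gives
\[
\theta_k(o_k)-\theta_k(b_k)\le L+\sum_{l\ne k}\big(\theta_l(b_l)-\theta_l(o_l)\big)\le L+(p-1)E(\alpha).
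\]

For the second inequality, let $a_k=1+\lfloor\alpha d_k/\sqrt\xi\rfloor$ and $a_l=d_l-\lfloor\beta d_l\rfloor\ge d_l/2$ for $l\ne k$. Put $u=a_k/d_k$, so that $\beta\le8p\sqrt\xi\,u$. Then
\[
N\prod_la_l\ge2^{1-p}\xi\dm^2u,\qquad
2\sum_la_l(d_l-a_l)\le2\dm^2\big(u+(p-1)\beta\big)\le16p^2\sqrt\xi\,\dm^2u .
\]
Since $\sqrt\xi\ge(16p)^{(p+1)/2}\ge2^{p+3}p^2$ for $p\ge2$, the index $a$ is large. Now \eqref{eq:link} for the pair $(a,o)$ gives
\[
\theta_k(a_k)-\theta_k(o_k)\le L+\sum_{l\ne k}\big(\theta_l(o_l)-\theta_l(a_l)\big)\le L+(p-1)F(\alpha).
\]
Maximizing over $k$ proves \eqref{eq:recursion}.

Set $\alpha_j=\alpha_0\xi^{-j/2}$. Starting from $E(\alpha_0)=0$, induction gives
\[
E(\alpha_j)\le L\sum_{i=0}^{2j-1}(p-1)^i,\qquad F(\alpha_j)\le L\sum_{i=0}^{2j}(p-1)^i .
\]
By \eqref{eq:KS}, $8p\alpha_K\dm\le1/2$, so the floors involving $\alpha_K$ in the definitions of $E$ and $F$ vanish. Hence $\theta_l(1)-\theta_l(d_l)\le E(\alpha_K)+F(\alpha_K)\le2SL$. The last assertion follows from $\det\Theta_l=1$.
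\end{proof}

\subsection{Existence, uniqueness and growth}

We recall some standard facts about $f$ \citep{wiesel,bfgoww}. Fix $\Theta$ and $H$, and let $\mathbf H=\sum_lI\otimes\dots\otimes H_l\otimes\dots\otimes I$. The function
\[
\varphi(t)=f(\Theta\cdot tH)-f(\Theta)=\log\langle Y,e^{t\mathbf H}Y\rangle
\]
is the cumulant generating function of a random variable bounded in absolute value by $\|\mathbf H\|_\op\le|H|$. Its second and third derivatives are central moments under a tilted law. Therefore
\begin{equation}\label{eq:derivs}
0\le\varphi''\le|H|^2,\qquad|\varphi'''|\le2|H|\varphi'' .
\end{equation}
As in \cite{bach}, the last inequality gives $\varphi''(t)\le e^{2|H||t-t'|}\varphi''(t')$. We also have $|H|\le\sqrt p\,\|H\|$ and $\|H\|\le\sqrt{\dm}\,|H|$. Taking $H=-\nabla f/p$ in \eqref{eq:derivs} yields
\begin{equation}\label{eq:descent}
f(\Theta)-\inf f\ge\frac{\|\nabla f(\Theta)\|^2}{2p}.
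\end{equation}

\emph{Existence.} We have $f(I)=0$ and $f(\Theta)\ge-\sum_l\|\log\Theta_l\|_\op$. Hence, for $\lambda>0$, the function $f(\Theta)+\frac\lambda2\sum_l\|\log\Theta_l\|_F^2$ attains its minimum at some $\Theta^\lambda$. The derivative of the penalty in direction $H$ is $\lambda\sum_l\tr(H_l\log\Theta_l)$, so at the minimum
\[
\rho_l=I/d_l-\lambda\log\Theta_l^\lambda .
\]
The $r$ largest eigenvalues of the traceless matrix $\log\Theta^\lambda_l$ have nonnegative sum, and the $r$ smallest have nonpositive sum. Thus $\Theta^\lambda$ satisfies \eqref{eq:balanced}. By Lemma \ref{lem:chain}, these points lie in a compact set. Any limit point $\widehat\Theta$ as $\lambda\to0$ minimizes $f$ and has $\log\cond(\widehat\Theta_l)\le\Delta$. Write $g(\Theta)=f(\Theta)-f(\widehat\Theta)$, and note that $g(I)\le p\Delta$.

\emph{Growth.} Put $t_0=3p\Delta$ and $g_0=1/(8p\dm^2)$. Let $|H|=1$ and $\varphi(t)=g(\widehat\Theta\cdot tH)$. Some $l$ has $\|H_l\|_\op\ge1/p$, so the $l$th factor of $\widehat\Theta\cdot t_0H$ has an eigenvalue that is at least $e^{2\Delta}$ or at most $e^{-2\Delta}$. By Lemma \ref{lem:chain}, this point is not almost balanced. Its gradient therefore has norm greater than $1/(2\dm)$, and \eqref{eq:descent} gives $\varphi(t_0)\ge g_0$. Now $\varphi$ is convex, $\varphi(0)=\varphi'(0)=0$, and $\varphi''$ varies by a factor at most $e^{2t_0}$ on $[0,t_0]$. It follows that
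\[
\varphi(t)\ge g_0\,\frac t{t_0}\quad(t\ge t_0),\qquad
\varphi(t)\ge g_0e^{-2t_0}\Big(\frac t{t_0}\Big)^2\quad(0\le t\le t_0).
\]
In particular the minimizer is unique, which completes (i). Moreover, every $\Theta$ with $g(\Theta)\le t_0$ satisfies
\begin{equation}\label{eq:growth}
\dist(\Theta,\widehat\Theta)\le\frac{t_0^2}{g_0},\qquad
\dist(\Theta,\widehat\Theta)\le\Gamma\sqrt{g(\Theta)},\qquad\text{where }\Gamma=\frac{t_0e^{t_0}}{g_0}\le e^{Cp\Delta}.
\end{equation}
The last estimate uses $\Delta\ge\log(4\dm)$.

\subsection{Convergence of the algorithms}

As shown below, neither algorithm increases $f$, so \eqref{eq:growth} applies to all iterates. It suffices to reach $g\le\varepsilon^2/\Gamma^2$. If every step multiplies $g$ by at most $1-u$, this takes at most $Cu^{-1}(p\Delta+\log(1/\varepsilon))$ steps. At an iterate $\Theta$, define $H^*$ by $\widehat\Theta=\Theta\cdot H^*$.

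For the Newton method we follow the usual trust-region analysis \citep{cmtv,aglow}. A feasible $H$ in \eqref{eq:q} has $|H|\le1/2$, so $\varphi''(t)$ lies between $\varphi''(0)/e$ and $e\varphi''(0)$ for $t\in[0,1]$. Taylor's formula gives
\[
e^2q(H/e^2)\le f(\Theta\cdot H)-f(\Theta)\le q(H).
\]
Let $\lambda=g_0/(2\sqrt{p\dm}\,t_0^2)\le1$. By \eqref{eq:growth}, $\lambda H^*$ is feasible. By convexity, $f(\Theta\cdot\lambda H^*)-f(\Theta)\le-\lambda g(\Theta)$. Hence the minimum in \eqref{eq:q} is at most $q(\lambda H^*/e^2)\le-\lambda g(\Theta)/e^2$, and one step multiplies $g$ by at most $1-\lambda/e^2$. Since $1/\lambda\le144p^4\dm^3\Delta^2$, this proves (ii).

For the flip-flop algorithm, let $l$ be the selected mode. Exact minimization over $\Theta_l$ does at least as well as the step with $H_l=I/d_l-\rho_l$ and all other components zero. By \eqref{eq:derivs}, it decreases $f$ by at least $\|H_l\|_F^2/2\ge\|\nabla f\|^2/(2p)$. By convexity and \eqref{eq:growth},
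\[
g(\Theta)\le\|\nabla f\|\,\|H^*\|\le\|\nabla f\|\sqrt{\dm}\,\Gamma\sqrt{g(\Theta)} .
\]
Thus one step multiplies $g$ by at most $1-1/(2p\dm\Gamma^2)$, which proves (iii).\qed

\section{Proof of Proposition \ref{prop:spread}}\label{app:spread}

Put
\[
b=\sqrt{\frac{4ND}\delta},\qquad r=\frac{\sigma^2\delta^2}{192\,p\,\dm D^3b},\qquad h=\frac r{pb}\le1 .
\]
By Assumption \ref{A3}, $\|X\|\le b$ with probability at least $1-\delta/2$. Fix a large index $a$, and write $m=N\prod_la_l$. Let $\mathcal E_a$ be the event that $\|X\|\le b$ and $\|(\bigotimes_lP_l)X\|\le r$ for some orthogonal projections $P_l$ of ranks $a_l$.

Suppose that $\mathcal E_a$ occurs. Take a $d_l\times a_l$ matrix whose columns span the range of $P_l$, and choose a set $I_l$ of $a_l$ rows whose minor has the largest absolute value. Multiplying by the inverse of that submatrix gives a basis matrix $V_l$ whose rows in $I_l$ form the identity. By Cramer's rule, its other entries lie in $[-1,1]$. Round these other entries toward zero to multiples of $h$, and call the result $V_l'$. Since $\binom{d_l}{a_l}\le\dm^{\,a_l(d_l-a_l)}$ and $a$ is large, the number of possible tuples $(I_l,V_l')_{l\in[p]}$ is at most
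\[
\prod_l\binom{d_l}{a_l}\Big(\frac3h\Big)^{a_l(d_l-a_l)}\le\Big(\frac{3\dm}h\Big)^{m/2}.
\]
Each column of $\bigotimes_lV_l$ lies in the range of $\bigotimes_lP_l$ and has norm at most $\sqrt D$. Rounding changes each of its entries by at most $ph$. Hence all $m$ entries of $(\bigotimes_lV_l')^TX$ have absolute value at most $\sqrt Dr+ph\sqrt Db=2\sqrt Dr$.

Now fix a tuple $(I_l,V_l')_{l\in[p]}$, and condition on the entries of $X$ outside the box $[N]\times\prod_lI_l$. Because of the identity blocks, $(\bigotimes_lV_l')^TX$ equals the subarray of $X$ on that box plus a fixed array. Its $m$ entries are therefore conditionally independent, with densities at most $1/\sigma$. A union bound over the tuples gives
\[
\P(\mathcal E_a)\le\Big(\frac{3\dm}h\Big)^{m/2}\Big(\frac{4\sqrt Dr}\sigma\Big)^m
=\Big(\frac{48\,p\,\dm Dbr}{\sigma^2}\Big)^{m/2}=\Big(\frac\delta{2D}\Big)^m\le\frac\delta{2D}.
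\]
There are at most $D$ indices $a$. Thus, with probability at least $1-\delta$, we have $\|X\|\le b$ and no $\mathcal E_a$ occurs. On this event $X$ is $(r/b)$-spread, and
\[
\frac rb=\frac{\sigma^2\delta^3}{768\,p\,\dm ND^4}\ge\frac{\sigma^2\delta^3}{768ND^6}.
\]
This proves Proposition \ref{prop:spread}.\qed

\end{document}
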